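# A Vanishing Unmodeled Trend Can Break Deconfounded Thompson Sampling: The Exact Worst-Case Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconfounded Thompson sampling (DTS) has Bayesian simple regret $\tilde O(T^{-1/2})$ for every ordering of a representative context sequence, provided its linear model accounts for all confounding. We determine how far this proviso can be relaxed. We add to the rewards a fixed trend that is shared by all arms and bounded by $\varepsilon$. Such a trend changes no gap between arms and leaves the $T^{-1/2}$ rate of an A/B test intact.

For a fixed number $k\ge3$ of arms, standard Gaussian priors and noise, and $\varepsilon=\kappa\sqrt{2\log T/T}$, we prove that the worst-case simple regret of DTS is $T^{-\phi(\kappa)+o(1)}$. The exponent is $1/2-\kappa^2$ for $\kappa\le1/2$, is $(1-\kappa)^2$ for $1/2\le\kappa\le1$, and is zero thereafter. For large enough $\kappa$, regret stays above a constant. These lower bounds use at most four features and hold even if the final decision is made by an analyst who knows the trend. For three arms and a fair coin, we also find the exact order of the protection given by a vanishing exploration floor when $\sqrt{\log T/T}\ll\varepsilon\ll1$.

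## 1 Paper Summary

A randomized experiment protects against confounders that nobody thought to record. An adaptive experiment gives up some of this protection. Qin and Russo [2021] proposed DTS, which regresses rewards on observed contexts and samples arms according to their posterior probability of being best for the population. Their robustness theorem covers any nonstationarity that the regression models. It is natural to hope that a small omitted confounder would add a correspondingly small term to their bound. The next example shows that it does not.

**Example 1 (A faint common trend).** *There are $k\ge3$ arms. Arm $i$ has parameter $\theta^{(i)}=(a_i,g_i,f_i)\sim N(0,I_3)$, and $e_a,e_g,e_f$ denote the coordinate vectors. Playing arm $I_t$ in context $x_t$ yields $\langle\theta^{(I_t)},x_t\rangle+b_t$ plus standard Gaussian noise. With $n=2\lfloor(T-2)/6\rfloor$, the experiment runs as follows.*

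| Phase | Periods | Context $x_t$ | Trend $b_t$ |
|---|---|---|---|
| 1 | $n$ | $e_g/\sqrt T$ in the first half, $-e_g/\sqrt T$ in the second | $\varepsilon$, then $-\varepsilon$ |
| 2 | $1$ | $(e_a+e_g)/2$ | $0$ |
| 3 | $n$ | $e_f/2$ | $0$ |
| 4 | $n$ | $(e_a-e_f)/2$ | $0$ |
| 5 | $1$ | $-(e_a+e_g)/2$ | $0$ |

*Any remaining periods have zero context and trend. The target population is the empirical distribution of the contexts. Their mean is about $e_a/6$, so the best arm is the one with the largest $a_i$.*

In Phase 1, the regression attributes the trend to $g$ and overestimates every $g_i$ by order $\varepsilon\sqrt T$. The arm played in Phase 2 passes this error on to its estimate of $a_i$ and now looks poor. If $\varepsilon\sqrt T$ is a large multiple of $\sqrt{\log T}$, DTS ignores that arm throughout Phase 3. No amount of later sampling can then separate its $a_i$ from its $f_i$. Simple regret stays above a constant, although the trend tends to zero almost as fast as $T^{-1/2}$.

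### 1.1 A Model of Residual Confounding

We keep the Gaussian linear model of Qin and Russo and add one term that the algorithm does not model. The departure is mild in three respects.

- *The trend is shared.* It moves all arms equally, so it does not affect which arm is best or by how much.
- *The trend is fixed in advance.* It depends on neither the parameters, the assignments, nor the noise.
- *The rest of the model is correct.* The prior and noise law are the true ones, and the target population is exactly the one seen in the experiment.

We take the worst case over context sequences, as their robustness theorem does. Our sequences are deliberately constructed and depend on $T$. They delimit the guarantees that can be proved for DTS, and we do not claim that they are typical.

### 1.2 Known Failures of Adaptive Algorithms

The guarantees of Qin and Russo [2021], and of its expanded version [Qin and Russo, 2022], assume a correct model. Nothing here contradicts them.

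Unmodeled time variation is known to mislead bandit algorithms. Fiez et al. [2024] document this for Thompson sampling in marketing experiments. Zierahn et al. [2026] study shifts common to all arms, show that Track-and-Stop and likelihood-ratio stopping fail, and give an importance-weighted remedy. Their argument against deterministic sampling uses shifts as large as the gaps between arms. In Example 1, sampling is randomized and the shifts are polynomially smaller than the gaps. Without contexts, a trend bounded by $\varepsilon$ shifts a posterior mean by at most $\varepsilon$. The amplification we find comes from combining adaptivity with the regression adjustment that is meant to remove confounding.

In misspecified linear and contextual bandits, suitable algorithms lose about $\varepsilon\sqrt d$ or $\varepsilon\sqrt k$ per period [Lattimore et al., 2020, Krishnamurthy et al., 2021]. The latter paper also illustrates how skewed sampling destabilizes a regression under constant misspecification. Our results rule out any bound linear in $\varepsilon$ for DTS, even with $d$ and $k$ fixed.

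The closest idea is due to Fan and Glynn [2021]. They show that optimized bandit algorithms have heavy-tailed cumulative regret, and that slight misspecification turns these tails into polynomial expected regret. We use the same connection between tails and changes of measure. Here it concerns the final decision under a perturbation that vanishes with $T$, and we obtain matching upper and lower exponents.

### 1.3 Theoretical Results

All results assume standard Gaussian priors and noise, a fixed $k\ge3$, and no feedback delay. Section C proves that Example 1 defeats DTS under every final selection rule. We then give two sharp results.

1. *The exact regret exponent.* For trends bounded by $\kappa\sqrt{2\log T/T}$, the worst-case simple regret of DTS is $T^{-\phi(\kappa)+o(1)}$, where
$$
\phi(\kappa)=\begin{cases}\frac12-\kappa^2,&0\le\kappa\le\frac12,\\ (1-\kappa)^2,&\frac12\le\kappa\le1,\\ 0,&\kappa\ge1.\end{cases}\tag{1}
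$$
This holds for every tuning whose coin bias is bounded away from zero. The upper bound holds in every dimension with the usual selection rule. The lower bound holds in dimension four with any selection rule, including one that knows the trend.

2. *The value of an exploration floor.* Mixing in uniform sampling with probability $\gamma$ gives regret $O((T^{-1/2}+\varepsilon)/\sqrt\gamma)$. Take three arms, a fair coin and the usual selection rule, and suppose $\gamma\to0$ and $\sqrt{\log T/T}\ll\varepsilon\ll1$. Then worst-case regret is exactly of order $\min\{1,\varepsilon/\sqrt\gamma\}$. On our instances, the algorithm selects the *worst* arm with probability tending to one.

After a change of variables, (1) is the detection boundary for sparse Gaussian mixtures [Ingster, 1997, Donoho and Jin, 2004]. It arises from a similar optimization over Gaussian tails, but we use no result from that literature.

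## A Problem Formulation

Fix $k\ge3$. An *instance* consists of a dimension $d$, deterministic contexts $x_1,\dots,x_T$ in the unit ball of $\mathbb R^d$, and a deterministic trend $b\in\mathbb R^T$. We require
$$X_{\rm pop}:=\frac1T\sum_{t=1}^Tx_t\ne0.$$
Let $\mathcal I_T(\varepsilon)$ be the set of instances with $\max_t|b_t|\le\varepsilon$. Every instance satisfies $T^{-1}\sum_tx_tx_t^\top\succeq X_{\rm pop}X_{\rm pop}^\top$. This is the condition on contexts in Corollary 1 of Qin and Russo [2021], which gives regret $\tilde O(\sqrt{k/T})$ when $b=0$.

The parameters $\theta^{(1)},\dots,\theta^{(k)}$ are independent $N(0,I_d)$ vectors. Arm $i$ has population value $\mu_i=\langle\theta^{(i)},X_{\rm pop}\rangle$, and $I^*$ is the arm of largest value. In period $t$, the experimenter chooses $I_t$ using the history $H_t=(I_{1:t-1},R_{1:t-1})$ and observes
$$R_t=\langle\theta^{(I_t)},x_t\rangle+b_t+W_t,$$
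where the $W_t$ are independent $N(0,1)$ variables. We write $\mathbb P_b$ when the trend needs to be specified.

**Working beliefs.** The algorithm updates as though $b=0$. Its belief about $\mu_i$ is $N(m_{t,i},s_{t,i}^2)$, where
$$
A_{t,i}=I_d+\sum_{\ell<t:I_\ell=i}x_\ell x_\ell^\top,\qquad
m_{t,i}=X_{\rm pop}^\top A_{t,i}^{-1}\sum_{\ell<t:I_\ell=i}x_\ell R_\ell,\qquad
s_{t,i}^2=X_{\rm pop}^\top A_{t,i}^{-1}X_{\rm pop}.
$$
Let $\alpha_{t,i}$ be the probability that coordinate $i$ is the largest among independent draws from these $k$ laws. We drop the time index when it is clear.

**Performance measures.** A *selection rule* maps $H_{T+1}$, possibly at random, to an arm $\hat I$. It may depend on the whole instance, including $b$. The *greedy rule* maximizes $m_{T+1,i}$. Simple regret is $\Delta_T=\mu_{I^*}-\mu_{\hat I}$, and its expectation includes the draw of $\theta$.

Limits are taken as $T\to\infty$. We abbreviate "with probability tending to one" as w.h.p.

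## B Deconfounded Thompson Sampling

DTS uses the top-two scheme of Russo [2020]. It draws an arm from $\alpha_t$ and then redraws until a different arm appears. It plays the first with probability $\beta_t$ and the second otherwise. Arm $i$ is therefore played with probability
$$
\psi_{t,i}=\alpha_{t,i}\Big(\beta_t+(1-\beta_t)\sum_{j\ne i}\frac{\alpha_{t,j}}{1-\alpha_{t,j}}\Big).\tag{2}
$$
We allow $\beta_t$ to be any function of the contexts and history with values in $[\beta_0,1]$, for a fixed $\beta_0>0$. This covers the default fair coin and the version without resampling in Qin and Russo [2022]. It also covers the adaptive tuning of Qin and Russo [2021], whose updates are at least $1/k$. Constants may depend on $k$ and $\beta_0$.

**Sampling probabilities.** Define $Q(p)=\sqrt{2\log(1/p)}$ and
$$D_i=\min\Big\{\Big(\sum_j(y_j-m_j)^2/s_j^2\Big)^{1/2}:\ y_i\ge y_j\text{ for all }j\Big\}.$$
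This is the standardized distance from $m$ to the cone where arm $i$ is best. Keeping a single constraint gives $D_i\ge(m_j-m_i)/\sqrt{s_i^2+s_j^2}$.

**Lemma 1.** *Let $i,j,l$ be distinct arms.*

*(a) $\beta_0\alpha_i\le\psi_i\le\alpha_i/\min\{\alpha_j,\alpha_l\}$. With a fair coin, $\psi_i\le1/2$.*

*(b) $D_i\le Q(\alpha_i)\le D_i+3\sqrt k$. An arm with the largest $m_i$ has $\alpha_i\ge2^{-k}$.*

*(c) If $D_i\ge\max\{D_j,D_l\}+3\sqrt k+r$ with $r\ge0$, then $\psi_i\le e^{-r^2/2}$.*

*Proof.* Every denominator in (2) is at least $\min\{\alpha_j,\alpha_l\}$, which gives the upper bound in (a). The lower bound is immediate. With a fair coin, an arm must both be a candidate and win the toss.

The cone lies in a half-space at standardized distance $D_i$, so $\alpha_i\le e^{-D_i^2/2}$. Let $y$ be its nearest point. The box $[y_i,y_i+s_i]\times\prod_{j\ne i}[y_j-s_j,y_j]$ lies in the cone, so $\alpha_i\ge(2\pi)^{-k/2}e^{-(D_i+\sqrt k)^2/2}$. An arm with the largest mean wins whenever its draw is above its mean and all other draws are below theirs. This proves (b). Part (c) follows from (a) and (b). ∎

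**The effect of the trend.** Put
$$B_{t,i}=X_{\rm pop}^\top A_{t,i}^{-1}\sum_{\ell<t:I_\ell=i}x_\ell b_\ell,\qquad \tilde m_{t,i}=m_{t,i}-B_{t,i}.$$

**Lemma 2.** *Under any allocation rule, the $\mu_i$ are conditionally independent given $H_t$, with laws $N(\tilde m_{t,i},s_{t,i}^2)$. Moreover,*
$$B_{t,i}^2\le s_{t,i}^2\sum_{\ell<t:I_\ell=i}b_\ell^2.$$

*Proof.* Given the history, assignment probabilities do not involve $\theta$. The true posterior is thus the Gaussian update applied to $R_\ell-b_\ell$. The bound follows from Cauchy–Schwarz and $A^{-1}(A-I)A^{-1}\preceq A^{-1}$. ∎

We use two elementary matrix bounds. For any $v$, any $w\neq0$, and any $x$ such that the arm has been played $N$ times in contexts $\pm x$,
$$
v^\top A^{-1}v\ge\frac{\langle v,w\rangle^2}{w^\top Aw},\qquad x^\top A^{-1}x\le\frac1N.\tag{3}
$$

**Controlling the noise.** Each of our constructions has a bounded number of distinct contexts. We may generate the noise from a table that assigns an independent Gaussian to the $N$th play of each arm in each context. Conditional on $\theta$ and this table, arms are still drawn with the stated probabilities. We bound their counts by the usual comparison with binomial variables.

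Set $\lambda=(\log T)^{1/8}$. Let $G$ be the event that, for every arm, context and $N\le T$, the first $N$ table entries sum to at most $\lambda\sqrt N$ in absolute value. This event is independent of $\theta$, and $\mathbb P(G)\to1$ by the law of the iterated logarithm. On $G$,
$$
|\tilde m_{t,i}-\mu_i|\le s_{t,i}\big(\|\theta^{(i)}\|+O(\lambda)\big)\qquad\text{for all }t,i.\tag{4}
$$
Indeed, $\tilde m_i-\mu_i=X_{\rm pop}^\top A_i^{-1}(-\theta^{(i)}+\sum_xxS_{i,x})$, where $S_{i,x}$ is the accumulated noise of arm $i$ in context $x$. Apply Cauchy–Schwarz in the $A_i^{-1}$ inner product, followed by (3).

When $X_{\rm pop}=\chi v$ for a stated $\chi>0$, we express $\mu_i,m_i,\tilde m_i,B_i,s_i$ in units of $\chi$. This leaves $\alpha_i$, $\psi_i$ and $D_i$ unchanged. Regret is always in the original units.

## C Failure of DTS under Every Selection Rule

An arm whose value remains uncertain forces regret on any analyst.

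**Lemma 3.** *Suppose $X_{\rm pop}=\chi e_a$. Consider a final history at which $\max_j|\tilde m_j|\le U$ and $s_J\ge s$ for some arm $J$, in units of $\chi$. Every selection rule satisfies*
$$\mathbb P(\Delta_T\ge\chi\mid H_{T+1})\ge2^{-k}\,\Phi\big(-(2U+2)/s\big).$$

*Proof.* All $s_j$ are at most one. By Lemma 2, the values of the arms other than $J$ all lie in $[-U-1,U+1]$ with probability at least $2^{-k}$. Independently, each of the events $\mu_J\le-U-2$ and $\mu_J\ge U+2$ has probability at least $\Phi(-(2U+2)/s)$. Use the first event if $\hat I=J$ and the second otherwise. ∎

**Proposition 1.** *For each $k\ge3$ there is $c_k>0$ with the following property. In Example 1 with $\varepsilon\ge200k\sqrt{\log T/T}$ and $T$ sufficiently large, DTS followed by any selection rule has $\mathbb E[\Delta_T]\ge c_k$.*

*Proof.* Here $X_{\rm pop}=\chi e_a$ with $\chi=n/(2T)\to1/6$. Write $z=\varepsilon\sqrt T$.

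Phase 1 leaves beliefs about the $a_i$ unchanged, so its assignments are uniform. If arm $i$ receives $p_iT$ of these periods, then w.h.p. every $p_i$ lies in $[1/(4k),1]$.

Let $J$ be the arm played in Phase 2. Afterward, the $(a,g)$ block of $A_J$ is
$$\begin{pmatrix}5/4&1/4\\1/4&5/4+p_J\end{pmatrix},$$
and its accumulated $\sum x_\ell b_\ell$ equals $p_Jz\,e_g$. Hence
$$B_J=-\frac{p_Jz}{6+5p_J}\le-\frac z{44k}.$$
Since $\mathbb E[\tilde m_i^2]\le1$ for every $i$, w.h.p. $m_J\le-z/(50k)$. Beliefs about the other arms are still $N(0,1)$. Thus $\alpha_J\le e^{-m_J^2/4}\le T^{-4}$, and by symmetry every other $\alpha_i$ is at least $1/k$. Lemma 1(a) gives $\psi_J\le kT^{-4}$.

Phase 3 changes no belief about any $a_i$, so w.h.p. arm $J$ is never played in it. The vector $w=e_a+e_f-e_g$ is orthogonal to the contexts of Phases 2, 4 and 5. Therefore $w^\top A_{T+1,J}w=3+p_J\le4$, and (3) gives $s_{T+1,J}\ge1/2$.

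By Chebyshev's inequality, $\max_i|\tilde m_{T+1,i}|\le2\sqrt k$ with probability at least $3/4$. For large $T$, Lemma 3 therefore applies with $U=2\sqrt k$ and $s=1/2$ on an event of probability at least $1/2$. ∎

For comparison, assign arms uniformly and select the largest $Y_i=(k/T)\sum_t\mathbb 1\{I_t=i\}R_t$. Given $\theta$, the mean of $Y_i$ is $\mu_i$ plus a constant shared by all arms. Its expected conditional variance is at most $k(2+\varepsilon^2)/T$. This A/B test has regret at most $k\sqrt{6/T}$ on every instance with $\varepsilon\le1$.

## D Result 1: The Exact Regret Exponent

### D.1 Matching Bounds

**Proposition 2.** *Fix $k\ge3$, $\beta_0>0$ and $\kappa\ge0$, and let $\varepsilon_T=\kappa\sqrt{2\log T/T}$. Run DTS with any tuning in $[\beta_0,1]$.*

*(a) Under the greedy rule, $\mathbb E[\Delta_T]\le T^{-\phi(\kappa)+o(1)}$, uniformly over $\mathcal I_T(\varepsilon_T)$.*

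*(b) There are instances in $\mathcal I_T(\varepsilon_T)$ with $d=4$ on which every selection rule has $\mathbb E[\Delta_T]\ge T^{-\phi(\kappa)-o(1)}$.*

Both parts use the representation
$$
\phi(\kappa)=\min_{0\le u\le1}\Big\{\frac{1-u^2}2+(u-\kappa)_+^2\Big\},\tag{5}
$$
whose minimum is attained at $u=\min\{2\kappa,1\}$.

To interpret (5), suppose a good arm appears to trail by $u\sqrt{2\log T}$ standard deviations. It then receives about $T^{1-u^2}$ samples, which leaves an error of order $T^{-(1-u^2)/2}$. The trend can supply $\kappa\sqrt{2\log T}$ of the deficit. Chance supplies the rest with probability about $T^{-(u-\kappa)_+^2}$.

The last step is formalized by a standard Gaussian change of measure.

**Lemma 4.** *Fix the contexts, an allocation rule and a selection rule. For any trends $b,b'$ and any event $E$ of positive probability determined by $(\theta,H_{T+1},\hat I)$,*
$$\big|Q(\mathbb P_b(E))-Q(\mathbb P_{b'}(E))\big|\le\|b-b'\|_2.$$

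*Proof.* Let $z=\|b-b'\|_2>0$ and $y=Q(\mathbb P_{b'}(E))$. By symmetry, it suffices to show that $Q(\mathbb P_b(E))\ge y-z$ when $y>z$. The density of $\mathbb P_b$ with respect to $\mathbb P_{b'}$ is $\exp(\sum_t(b_t-b'_t)W_t-z^2/2)$, whose $q$th moment is $e^{q(q-1)z^2/2}$. Hölder's inequality with $q=y/z$ gives
$$\mathbb P_b(E)\le e^{-(1-1/q)y^2/2+(q-1)z^2/2}=e^{-(y-z)^2/2}.\qquad∎$$

### D.2 Upper Bound

We need a tail bound in the correctly specified model. Analyzing the posterior through an inverse-propensity estimator is an idea of Qin and Russo [2022].

**Lemma 5.** *If $b=0$, $T\ge2$ and $0<r\le1$, then DTS with the greedy rule satisfies*
$$\mathbb P_0(\Delta_T>r)\le\frac{C(\log T)^3}{Tr^2},$$
*where $C$ depends only on $k$ and $\beta_0$.*

*Proof.* Set $L=4\sqrt{\log T}$. Let $F$ be the event that $|\langle\theta^{(i)},x_t\rangle|\le L$ for all $i,t$, so that $\mathbb P(F^c)\le2kT^{-7}$. Define
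$$Y_i=\frac1T\sum_t\frac{\mathbb 1\{I_t=i\}R_t}{\psi_{t,i}}.$$
Given $\theta$, the error $Y_i-\mu_i$ is an average of martingale differences. Both $F$ and $I^*$ are determined by $\theta$. Hence
$$
\mathbb E\big[(Y_i-\mu_i)^2\,\mathbb 1_F\,\mathbb 1\{I^*=i\}\big]
\le\frac{L^2+1}{T^2}\sum_t\mathbb E\Big[\frac{\mathbb 1\{I^*=i\}}{\psi_{t,i}}\Big]
\le\frac{L^2+1}{\beta_0T}.\tag{6}
$$
The last step uses $\mathbb P_0(I^*=i\mid H_t)=\alpha_{t,i}$.

Now condition on $H_{T+1}$. On $\{I^*=i\}$, the value $\mu_i$ has a sub-density $\pi$ of total mass $\alpha_i$. It equals the $N(m_i,s_i^2)$ density times an increasing function. With $w=s_i/L$, it follows that $\pi(y+2w)\ge e^{-4}\pi(y)$ whenever $y\le m_i+Ls_i$. The mass above $m_i+Ls_i$ is at most $T^{-8}$. Translating the interval $(Y_i-w,Y_i+w)$ by $2w$ therefore shows that
$$\alpha_i\le T^{-8}+(1+e^4)\,\mathbb P\big(I^*=i,\ |\mu_i-Y_i|\ge s_i/L\mid H_{T+1}\big).$$
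Combining this with (6) and Markov's inequality gives
$$
\mathbb E\big[\alpha_i\mathbb 1\{s_i>r/(2L)\}\big]\le\frac{CL^6}{Tr^2}.\tag{7}
$$

Outside an event of probability $2kT^{-8}$, every arm has $|\mu_i-m_i|\le Ls_i$. Since $m_{\hat I}\ge m_{I^*}$, regret above $r$ then requires $s_{I^*}>r/(2L)$ or $s_{\hat I}>r/(2L)$. The probability of the first event is the sum over $i$ of the left side of (7). The probability of the second is at most $2^k$ times that sum, because $\alpha_{\hat I}\ge2^{-k}$. ∎

*Proof of Proposition 2(a).* Write $r\in[T^{-1/2},1]$ as $T^{-(1-u^2)/2}$ with $u\in[0,1]$. Lemma 5 gives
$$Q(\mathbb P_0(\Delta_T>r))\ge u\sqrt{2\log T}-O(\sqrt{\log\log T}).$$
Since $\|b\|_2\le\kappa\sqrt{2\log T}$, Lemma 4 and (5) yield
$$r\,\mathbb P_b(\Delta_T>r)\le T^{-(1-u^2)/2-(u-\kappa)_+^2+o(1)}\le T^{-\phi(\kappa)+o(1)},$$
uniformly in $r$ and the instance.

Now integrate $\mathbb P_b(\Delta_T>r)$ over $r$. The range $[0,T^{-1/2}]$ contributes at most $T^{-1/2}$. The range $[T^{-1/2},1]$ contributes at most $T^{-\phi(\kappa)+o(1)}\log T$. So does $[1,\log T]$, by the bound at $r=1$. The remainder is smaller than every power of $T$, because $\Delta_T\le2\max_i|\mu_i|$ and each $\mu_i$ is a centered Gaussian of variance at most one. ∎

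### D.3 Lower Bound

Example 1 exploits only the part of the trend seen by one arm. To attain the exact constant, we make two arms share almost all the affected periods and react to the common trend in opposite directions. A third arm stays uncertain and absorbs the resampling effort.

**Lemma 6.** *Fix $0<v<u<1$ and let $\varepsilon=u\sqrt{2\log T/T}$. There are instances in $\mathcal I_T(\varepsilon)$ with $d=4$, and numbers $\chi=T^{-(1-v^2)/2-o(1)}$, such that DTS satisfies*
$$\mathbb P_b(\Delta_T\ge\chi)\ge T^{-o(1)},$$
*uniformly over selection rules and tunings in $[\beta_0,1]$.*

*Proof.* Write $\theta^{(i)}=(a_i,g_i,h_i,f_i)$. Recall that $\lambda=(\log T)^{1/8}$, and set
$$K=\lceil\lambda^2\rceil,\quad\delta=\sqrt{2\lambda/T},\quad\eta=T^{-(1-v^2)/2},\quad n=2\Big\lfloor\frac T{2\log T}\Big\rfloor,\quad z=\varepsilon\sqrt T\asymp\lambda^4.$$
In the table, $\pm$ means a plus sign in the first half of the phase and a minus sign in the second.

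| Phase | Periods | Context | Trend |
|---|---|---|---|
| 1a | $2(k-2)$ | $\pm e_a$ | $0$ |
| 1b | $2K$ | $\pm(e_g+e_h)/2$ | $0$ |
| 1c | $2K$ | $\pm(e_g-e_h)/2$ | $0$ |
| 2 | $(1-o(1))T$ | $\pm\delta e_g$ | $\pm\varepsilon$ |
| 3 | $n$ | $\pm(e_h-e_a)/2$ | $0$ |
| 4 | $n$ | $e_f/2$ | $0$ |
| 5 | $n$ | $(\eta e_a-e_f)/2$ | $0$ |

Phase 2 has the largest even length that fits. A leftover period has zero context and trend. Then $X_{\rm pop}=\chi e_a$ with $\chi=n\eta/(2T)$.

Condition on a noise table in $G$. Also condition on a parameter with $a_j\in[-\lambda^2-1,-\lambda^2]$ for $j\ge3$ and all other coordinates in $[-1,1]$. These conditions hold with probability at least $e^{-O(\lambda^4)}=T^{-o(1)}$, and the estimates below are uniform over them. By (4), $|\tilde m_{t,j}|=O(\lambda^2)$ at all times.

*Phase 1.* Require that each arm $j\ge3$ receive two specified periods of Phase 1a, that arm 1 receive all of 1b, and that arm 2 receive all of 1c. Along this path, $m_j=\tilde m_j$ and $s_j^2\ge1/3$. The origin belongs to every cone, so every $D_i$ is $O(\lambda^2)$. By Lemma 1, each required assignment has probability at least $e^{-O(\lambda^4)}$. The whole path has probability at least $e^{-O(\lambda^6)}=T^{-o(1)}$. Condition on it. All remaining events will hold w.h.p.

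*Phase 2.* Beliefs about the $a_i$ do not change during this phase. They are $N(0,1)$ for arms 1 and 2, while $m_j=2a_j/3+O(\lambda)\to-\infty$ for $j\ge3$. Symmetry and Lemma 1(a) give $\psi_1=\psi_2=1/2-o(1)$. If $N_i$ counts plays in this phase, then
$$p_i:=\delta^2N_i=(1+o(1))\lambda,\qquad i=1,2.$$
From now on, arm $i$ has $\sum x_\ell b_\ell=p_iS\,e_g$, where $S=\varepsilon/\delta=z/\sqrt{2\lambda}$. Note that $\lambda^2\ll S\ll z$.

*Phase 3.* Take
$$w_1=e_a+e_h-e_g,\qquad w_2=e_a+e_h+e_g,\qquad w_j=e_a+e_h\quad(j\ge3).$$
Throughout this phase, $w_i^\top A_iw_i=3+p_i$ for $i=1,2$, and $w_j^\top A_jw_j=4$ for $j\ge3$. By (3), $s_i^2\ge1/(3+p_i)$ for $i=1,2$, and $s_j^2\ge1/4$ for $j\ge3$. Together with (4), this gives $|\tilde m_j|/s_j=O(\lambda^2)$ for every arm.

Lemma 2 gives $\sum_jB_j^2/s_j^2\le z^2$. Measuring distance to the origin, we get $D_i\le z+O(\lambda^2)$ for every $i$. Every arm is therefore played with probability at least $T^{-u^2-o(1)}$ in each period. Since $u<1$, each arm receives at least $K$ plays.

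Consider arm 1 at the end of the phase, and write $\|x\|_*^2=x^\top A_1^{-1}x$. Since $e_a+e_g=(e_g+e_h)-(e_h-e_a)$, the bounds (3) give
$$\|e_a+e_g\|_*\le\frac4\lambda,\qquad\frac1{3+p_1}\le\|e_g\|_*^2\le\frac1{p_1}.$$
Thus $\|e_a+e_g\|_*=o(\|e_g\|_*)$. It follows that $s_1^2=(1+o(1))/\lambda$ and $e_a^\top A_1^{-1}e_g=-(1+o(1))/\lambda$, so $m_1=-(1+o(1))S$.

The same argument applied to $e_a-e_g$ gives $s_2^2=(1+o(1))/\lambda$ and $m_2=(1+o(1))S$. For $j\ge3$, the coordinate $g$ forms its own block of $A_j$, so $B_j=0$ and $m_j=O(\lambda^2)$. Consequently,
$$D_1\ge\frac{m_2-m_1}{\sqrt{s_1^2+s_2^2}}=(1+o(1))z,\qquad D_2=0,\qquad D_3\le\frac{m_2-m_3}{s_3}=o(z).$$

*Phase 4.* These beliefs stay fixed, and Lemma 1(c) gives $\psi_1\le T^{-u^2+o(1)}$. By Markov's inequality, w.h.p. arm 1 receives at most $T^{1-v^2}=\eta^{-2}$ plays.

*Phase 5.* The vector $w=w_1+\eta e_f$ is orthogonal to this phase's context. However the arms are played,
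$$w^\top A_{T+1,1}w\le3+\eta^2+p_1+\tfrac14\le2\lambda.$$

Removing the conditioning, we have shown that the final history satisfies $s_1^2\ge1/(2\lambda)$ and $\max_j|\tilde m_j|\le C\lambda^2$ with probability at least $T^{-o(1)}$. At any such history, Lemma 3 gives
$$\mathbb P(\Delta_T\ge\chi\mid H_{T+1})\ge e^{-O(\lambda^5)}=T^{-o(1)}.\qquad∎$$

*Proof of Proposition 2(b).* Take the instance of Lemma 6 and replace its trend by $b'=\min\{1,\kappa/u\}\,b$. The new instance lies in $\mathcal I_T(\varepsilon_T)$, and $\|b-b'\|_2\le(u-\kappa)_+\sqrt{2\log T}$.

A selection rule designed for $b'$ is a map on histories, so Lemma 6 applies to it under $b$. Lemma 4 then gives $\mathbb P_{b'}(\Delta_T\ge\chi)\ge T^{-(u-\kappa)_+^2-o(1)}$. Hence
$$\mathbb E_{b'}[\Delta_T]\ge T^{-(1-v^2)/2-(u-\kappa)_+^2-o(1)}.$$
Let $u$ and $v$ approach the minimizer in (5) sufficiently slowly with $T$. ∎

## E Result 2: What an Exploration Floor Can Repair

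Let DTS$(\gamma)$ play arm $i$ with probability $(1-\gamma)\psi_{t,i}+\gamma/k$. A fixed floor limits how much effort can be withdrawn from poor arms, so one would like to let $\gamma$ vanish. This section determines the cost of doing so.

### E.1 Performance Guarantee

**Proposition 3.** *For $\gamma\in(0,1]$, DTS$(\gamma)$ with the greedy rule satisfies, on every instance in $\mathcal I_T(\varepsilon)$,*
$$\mathbb E[\Delta_T]\le2k\sqrt{\frac{T^{-1}+\varepsilon^2}\gamma}.$$

*Proof.* Form the inverse-propensity estimator of $\mu_i$ from $R_t-b_t$. All propensities are at least $\gamma/k$, and $\mathbb E\langle\theta^{(i)},x_t\rangle^2\le1$, so its mean squared error is at most $2k/(\gamma T)$. The true posterior mean does at least as well, which gives $\mathbb E[s_{T+1,i}^2]\le2k/(\gamma T)$. By Lemma 2,
$$\mathbb E(m_i-\mu_i)^2=\mathbb E[s_i^2+B_i^2]\le(1+\varepsilon^2T)\frac{2k}{\gamma T}.$$
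Finally, the greedy rule has $\Delta_T^2\le2\sum_i(m_i-\mu_i)^2$. ∎

At $\gamma=1$, this shows that the same misspecified regression has regret $O(T^{-1/2}+\varepsilon)$ when assignments are uniform.

### E.2 Lower Bound

**Proposition 4.** *Let $k=3$ and use a fair coin. Let $\varepsilon>0$, $\gamma\ge0$ and $\zeta\in(0,1]$ depend on $T$, with*
$$\varepsilon\sqrt{T/\log T}\to\infty,\qquad\varepsilon/\zeta\to0,\qquad\zeta\sqrt\gamma/\varepsilon\to0.$$
*There are instances in $\mathcal I_T(\varepsilon)$ with $d=3$ on which DTS$(\gamma)$ with the greedy rule selects the worst arm w.h.p., and*
$$\mathbb E[\Delta_T]=(1+o(1))\frac{3\zeta}{8\sqrt\pi}.$$

For unmodified DTS and $\sqrt{\log T/T}\ll\varepsilon\ll1$, one can take $\gamma=0$ and $\zeta=1$.

*Proof.* Choose $\omega\to\infty$ so slowly that $\Lambda:=\varepsilon^2T/\omega^6\ge\log T$ and $\omega\zeta\sqrt\gamma/\varepsilon\to0$. Set
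$$n=2\lfloor T/8\rfloor,\quad\delta=\frac\varepsilon{\omega\zeta},\quad\rho=(\omega\Lambda)^{-1/2},\quad M=\Big\lceil\frac\omega{\zeta^2\rho^2}\Big\rceil,\quad p=\frac{\delta^2n}3.$$
Then $p\asymp\omega^2M$ and
$$
M+\gamma T=o(p),\quad p=o(T),\quad\omega\delta\to0,\quad\zeta^2\rho^2p\to\infty,\quad\rho^{-2}\ge\omega\log T.\tag{8}
$$
Write $\theta^{(i)}=(a_i,g_i,h_i)$. Use the following phases, padded with zeros.

| Phase | Periods | Context | Trend |
|---|---|---|---|
| 1 | $n$ | $\pm\delta e_g$ | $\pm\varepsilon$ |
| 2 | $n$ pairs | $e_g/2$, followed by $\zeta e_a/2$ | $0$ |
| 3 | $n$ | $(\zeta\rho e_h-e_g)/2$ | $0$ |

Here $X_{\rm pop}=\chi(e_a+\rho e_h)$ with $\chi=n\zeta/(2T)\sim\zeta/8$. In units of $\chi$, we have $\mu_i=a_i+\rho h_i$.

Fix $\theta$ and label the arms so that $a_1>a_2>a_3$. For large $T$, the $\mu_i$ have the same order. Condition on a noise table in $G$. Until the final step, constants may depend on $\theta$. Every sampling probability is at most $1/2$.

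*Phase 1.* Assignments are uniform. If $N_i$ counts plays, then w.h.p. $p_i:=\delta^2N_i=(1+o(1))p$ for every arm. Afterward, arm $i$ has $\sum x_\ell b_\ell=p_i\omega\zeta\,e_g$.

*Phase 2.* The matrices $A_i$ are diagonal, so $B_i=0$. Let $n_i$ count the plays of arm $i$ so far in context $\zeta e_a/2$. Then
$$s_i^2=(1+\zeta^2n_i/4)^{-1}+\rho^2.$$
We claim that
$$
n_3\ge M\ \text{ and }\ \max\{n_1,n_2\}\ge M\quad\Longrightarrow\quad\psi_3\le T^{-2}.\tag{9}
$$

Put $q_i=\rho^2/s_i^2\in(0,1)$, and note that $n_i\ge M$ implies $q_i\ge(1+4/\omega)^{-1}$. Let $d_i$ be the distance from $\mu$ to the cone where arm $i$ is best, in the norm $(\sum_jq_jy_j^2)^{1/2}$. By (4), $D_i=d_i/\rho+O(\lambda)$. Also $d_1=0$.

Let $r=(1+1/q_1)^{-1/2}$. Moving $\mu_1$ and $\mu_2$ to their weighted average shows that $d_2\le(\mu_1-\mu_2)r$. The constraint between arms 1 and 3 gives $d_3\ge(\mu_1-\mu_3)r\sqrt{q_3}$. Since $q_3\to1$, for large $T$ we have
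$$d_3-d_2\ge r(a_2-a_3)/2.$$
If $n_1\ge M$, then $r\ge1/2$. If $n_2\ge M$, the constraint between arms 2 and 3 gives the additional bound
$$d_3-d_2\ge(\mu_2-\mu_3)/2-(\mu_1-\mu_2)r,$$
and for every $r$ one of these two bounds exceeds a positive constant. In both cases $d_3-d_2\ge c>0$. Lemma 1(c) and (8) now prove (9).

After $6M$ pairs, w.h.p. $\max\{n_1,n_2\}\ge M$. Every pair is then of at least one of three kinds.

- It is among the first $6M$ pairs. These contain at most $12M$ plays of arm 3.
- It begins with $n_3<M$. The two periods of a pair have identical sampling probabilities, so these pairs contain at most $2M$ plays of arm 3 in expectation.
- It is covered by (9). These pairs contain at most $T(T^{-2}+\gamma)$ plays of arm 3 in expectation.

By (8) and Markov's inequality, w.h.p. arm 3 receives $o(p)$ plays in Phase 2. W.h.p. no arm receives more than $(1/2+o(1))n$ plays in either context. Arms 1 and 2 therefore each receive at least $n/3$ plays in both.

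Let $P_i$ be the $(g,g)$ entry of $A_i$ at the end of this phase. We have shown that
$$P_1,P_2\ge n/12,\qquad P_3=(1+o(1))p.$$
Thus the error in $g$ has been corrected for the two good arms, but not for the worst arm.

*Phase 3.* Suppose arm $i$ has received $l_i$ plays in this phase. Together with the earlier estimate of $g_i$, they measure $\rho h_i$ with variance $\tau_i=\zeta^{-2}(1/P_i+4/l_i)$. Gaussian updating gives
$$
B_i=\frac{\rho^2}{\rho^2+\tau_i}\cdot\frac{\omega p_i}{P_i},\qquad
s_i^2=\frac1{1+\zeta^2n_i/4}+\frac{\rho^2\tau_i}{\rho^2+\tau_i},\tag{10}
$$
with the limiting interpretation when $l_i=0$.

For $i=1,2$, we have $B_i=O(\omega\delta^2)=o(1)$ and $s_i=O(\rho)$. Hence $m_i=a_i+o(1)$ throughout the phase, by (4). For arm 3, (8) and (10) give $0\le B_3\le\omega$ and $s_3^2\ge c/(\zeta^2p)$.

We next show that w.h.p. arm 3 receives at least $n/20$ plays. Suppose it receives fewer in the first half of the phase. Outside an event of vanishing probability, arms 1 and 2 then each receive at least $n/6$. Throughout the second half, $s_1^2+s_2^2=O(1/(\zeta^2T))$, so $D_2\ge c\zeta\sqrt T$. The point $(m_1,m_2,m_1)$ lies in the cones of both arms 1 and 3, so
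$$\max\{D_1,D_3\}\le\frac{|m_3-m_1|}{s_3}=O(\omega\zeta\sqrt p+\lambda)=O(\varepsilon\sqrt T)=o(\zeta\sqrt T).$$
Lemma 1(c) gives $\psi_2=o(1)$. Since $\psi_1\le1/2$ and $\gamma\to0$, arm 3 is played with probability $1/2-o(1)$ in each remaining period. This proves the assertion.

At the end, therefore, $\tau_3=O(1/(\zeta^2p))=o(\rho^2)$, and (10) gives $B_3=(1+o(1))\omega$.

*The final decision.* Average over $\theta$ by dominated convergence. W.h.p. the worst arm has $B_i\ge\omega/2$ and the others have $B_i\le1$. Since $\mathbb E[\tilde m_i^2]\le1+\rho^2$, also $\max_i|\tilde m_i|\le\omega/10$ w.h.p. The greedy rule then selects the worst arm.

The expected range of three independent standard Gaussians is $3/\sqrt\pi$. The formula for regret follows from $\chi\sim\zeta/8$ and uniform integrability. ∎

### E.3 The Floor Guarantee Is Tight

**Corollary 1.** *Let $k=3$ and use a fair coin and the greedy rule. Suppose $\gamma\to0$, $\varepsilon\to0$ and $\varepsilon\sqrt{T/\log T}\to\infty$. Then DTS$(\gamma)$ satisfies*
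$$\sup_{\mathcal I_T(\varepsilon)}\mathbb E[\Delta_T]=\Theta\big(\min\{1,\varepsilon/\sqrt\gamma\}\big),$$
*where the minimum is read as one when $\gamma=0$.*

*Proof.* Let $\mathcal R$ denote the supremum and put $\zeta_*=\min\{1,\varepsilon/\sqrt\gamma\}$. The upper bound follows from Proposition 3 and $\Delta_T\le2\max_i|\mu_i|$.

For the lower bound, note that $\varepsilon/\zeta_*=\max\{\varepsilon,\sqrt\gamma\}\to0$. Suppose $\mathcal R/\zeta_*\to0$ along a subsequence. On that subsequence, take
$$\zeta=\zeta_*\sqrt{\max\{\mathcal R,\varepsilon\}/\zeta_*}.$$
Then $\varepsilon/\zeta\to0$ and $\zeta\sqrt\gamma/\varepsilon\le\zeta/\zeta_*\to0$, so Proposition 4 gives $\mathcal R\ge c\zeta$. But $\mathcal R/\zeta\le\sqrt{\mathcal R/\zeta_*}\to0$, a contradiction. ∎
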